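# Phase Transition for Learning Many Small Overlapping Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each node of a network belongs to $k$ communities, the Kesten–Stigum (KS) threshold predicts that efficient recovery requires about $k$ edges per node inside each community. This prediction is supported by algorithms and lower bounds when the communities are few and large.

We consider $m$ random overlapping communities of size $s=n^\sigma$ in a graph, or an $h$-uniform hypergraph, on $n$ nodes. There is no background noise, and $m$ may be much larger than $n$. The same model describes documents of $h$ words drawn from $m$ sparse topics. For $s\le\sqrt n$, we determine all the exponents of the computational phase diagram:

1- We prove that polynomials of degree $n^{\Omega(1)}$ fail when the degree inside a community is below $k^{\sigma/(1-\sigma)}$, and that they fail for any amount of data when $m\gg (n/s)^h$;

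2- We prove that, away from these two regions, all the communities can be recovered exactly in polynomial time.

Small overlapping communities can therefore be learned far below the KS threshold, although a polynomial gap with exhaustive search remains. For $s>\sqrt n$, the KS exponent is the correct one as long as most pairs of nodes share no community.

## 1 Introduction

In many data sets, an item belongs to several latent groups at once. A person has several social circles, and a word is used in several topics. The groups are often small, and they can outnumber the items.

We study a basic probabilistic model for this situation. There are $n$ nodes and $m$ communities $C_1,\dots,C_m$. Each node joins each community independently with probability $p=s/n$. For $A\subset[n]$, let
$$N_A=|\{a\in[m]:A\subset C_a\}|.$$
Fix an integer $h\ge2$. Conditionally on the communities, we observe the independent counts
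$$Y_e\sim \mathrm{Poisson}(\lambda N_e),\qquad e\subset[n],\ |e|=h. \tag{1}$$
Three quantities govern the problem:
$$k=mp,\qquad \Delta=\lambda s^{h-1},\qquad \tau=mp^h .$$
A node belongs to $k$ communities on average, and each of them generates of order $\Delta$ hyperedges through that node. An $h$-tuple lies in $\tau$ communities on average.

For $h=2$, (1) is the overlapping block model of Ball, Karrer and Newman [4] with binary memberships. For general $h$, it is also a single-topic model: nodes are words, $C_a$ is the support of a topic, and each hyperedge is a document made of $h$ distinct words from one topic. When $\lambda\to\infty$, the problem becomes the decomposition of the sparse tensor $\sum_a \mathbf 1_{C_a}^{\otimes h}$ from its off-diagonal entries.

The best understood case is that of few communities. Anandkumar, Ge, Hsu and Kakade [1] learn mixed memberships by a tensor method, under conditions that force $m\lesssim\sqrt n$. For $m=n^{o(1)}$, Hopkins and Steurer [11] give an efficient algorithm above an overlapping version of the KS threshold, with low-degree evidence of its optimality. That threshold compares the squared degree inside a community with the total degree. In our notation it reads $\Delta^2\gtrsim k\Delta$, that is
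$$\Delta\gtrsim k. \tag{2}$$

Less is known when the communities are numerous. The algorithms of Arora, Ge, Sachdeva and Schoenebeck [3] are designed for bounded $k$. Göbel, Ruff and Schiller [10] recover the cliques of dense random intersection graphs when $s\gg\sqrt{n\log n}$. Anandkumar, Hsu, Janzamin and Kakade [2] show that topic models with sparse random supports can be identifiable from exact moments with more topics than words, but they do not determine how many documents an efficient learner needs. Wein [17] locates the low-degree limit of tensor decomposition at rank $n^{h/2}$, for dense components one of which is slightly larger than the others.

There is reason to doubt (2) when $s\ll\sqrt n$. Suppose that communities of density $\lambda$ are planted in an *independent* background of density $q$. The relevant threshold is then the log-density threshold $\lambda=q^\sigma$. This was found for one community in [5, 9], and for disjoint communities by Chin, Mossel, Sohn and Wein [8] and by Carpentier, Giraud and Verzelen [7]. Inserting $q=\lambda\tau$ in this formula gives $\Delta=k^{\sigma/(1-\sigma)}$.

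These results do not apply to (1), which has no background. Every hyperedge comes from a community, so a community is hidden only by the other ones, and an algorithm might exploit their structure. This leaves two questions.

**Q1:** How much data is needed to recover polynomially many overlapping communities in polynomial time?

**Q2:** How many communities can be recovered in polynomial time when the data is unlimited?

### 1.1 Main contributions

We fix exponents $\sigma\in(0,1)$, $\kappa\ge0$, $\delta>0$, and we write
$$s=n^\sigma,\qquad k\asymp n^\kappa,\qquad \Delta\asymp n^\delta,\qquad \theta=\min\Big\{1,\frac{\sigma}{1-\sigma}\Big\}.$$
The symbols $\ll$ and $\gg$ indicate a gap of $n^{\epsilon}$ for some fixed $\epsilon>0$.

**Contribution 1: Low-degree lower bounds without background noise.** Recovering the communities reveals every count $N_A$. We show that low-degree polynomials cannot estimate $N_A$, for any fixed set $A$ that is large enough to have $\mathbb E N_A\le1$. Theorem 4 in Appendix A is a non-asymptotic version of the following.

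**Theorem 1 (Informal).** *For some $c>0$, polynomials of degree $n^c$ estimate $N_A$ no better than a constant does, in each of the following cases:*

1. *$\Delta\ll k^\theta$;*
2. *$s\le\sqrt n$ and $m\gg(n/s)^h$, for any $\Delta$.*

**Contribution 2: Exact recovery above the threshold.** Theorem 7 in Appendix B gives the converse.

**Theorem 2 (Informal).** *Assume that $\Delta\gg k^\theta$. All the communities can be recovered exactly in polynomial time, in each of the following cases:*

1. *$s\le\sqrt n$ and $m\ll(n/s)^h$;*
2. *$s>\sqrt n$ and $m\ll(n/s)^2$.*

Within the low-degree framework, these two theorems answer Q1 and Q2 for all $s\le\sqrt n$ and all $h$. We also show that exhaustive search recovers the communities almost exactly as soon as $\Delta\gg1$ (Proposition 8). For $s\le\sqrt n$ and $m\ll(n/s)^h$, the picture is the following.

| | Degree $\Delta$ | Number of hyperedges (documents) |
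|---|---|---|
| Exhaustive search | $1$ | $nk$ |
| Computational threshold | $k^{\sigma/(1-\sigma)}$ | $nk^{1/(1-\sigma)}$ |
| KS threshold | $k$ | $nk^2$ |

For instance, take $n$ topics of $n^{1/3}$ words each. The computational threshold is $n^{3/2}$ documents, against $n^{4/3}$ for exhaustive search and $n^{5/3}$ for the KS threshold. The length $h$ of the documents does not appear in the table. Longer documents allow more topics to be learned, but they do not lower the exponent of the sample size.

**Open questions.** We do not settle the region where $s>\sqrt n$ and $m\gtrsim(n/s)^2$. The first lower bound holds there, but we have no matching algorithm.

**Question 1.** *Where is the transition when large communities cover most pairs of nodes?*

Failure of low-degree polynomials is standard evidence of hardness [18]. It is not a proof of hardness, and exceptions are known [13].

**Question 2.** *Can the hardness of the noiseless model (1) be derived by a reduction from a standard average-case assumption?*

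### 1.2 Proof technique, insights, and limitations

#### 1.2.1 Low-degree lower bound

We use the duality method of Sohn and Wein [15]. We look for a random variable $U$ of small norm that has the same correlation as the target with every polynomial of degree at most $D$. The variable $U$ may depend on hidden quantities. It is usually built from the background noise, which is not available here.

**Using the other communities as noise.** To reproduce the correlation with a given monomial, we split its hyperedges into blocks and attribute each block to its own community, chosen at random. This has a side effect, because the chosen communities also emit other hyperedges. The side effect only involves monomials of higher degree, so it can be cancelled in the same way. We obtain a triangular linear system, and the task is to show that its off-diagonal part is small.

**Choosing the blocks.** We give each monomial its most likely splitting. When hyperedges are added to a monomial, they can either go to new communities or join existing blocks. Each option gives a bound, and their geometric mean with weights $\theta$ and $1-\theta$ is at most $\Delta/k^\theta$ per added hyperedge. Normalizing a monomial by its true size, and bounding that size through two extreme assignments, is a technique of Carpentier, Giraud and Verzelen [7], who refine the almost orthonormal bases of [6]. Our dual family is exactly orthogonal, so no Gram matrix has to be controlled.

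#### 1.2.2 Community recovery by motif search

With overlaps, sharing a community is not a transitive relation on pairs. We therefore test whether $j$ nodes lie in a common community, for a large constant $j$. For graphs, the test looks for a copy of a fixed motif $H$ rooted at these nodes.

Inside a community, $H$ should be sparse enough to appear. When the roots share no community, a copy of $H$ must be assembled from several communities, none of which contains all the roots. We thus want every subgraph of $H$ that misses a root to be strictly sparser than $H$. Hypergraphs are reduced to graphs by fixing some nodes and summing over others. For $s>\sqrt n$, we first denoise the graph by counting paths.

The running time is polynomial, but its exponent grows as the parameters approach the threshold. Our results identify the exponents of the transition and leave the lower-order factors undetermined.

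#### 1.2.3 Construction of the motif

Fix an integer $j\ge3$ and a non-integer $r_0>1$. Write $r_0=d+\mu_0$ with $d=\lfloor r_0\rfloor$, and let $r=d+\mu$ with $\mu\in(\mu_0,1)$. The motif $H$ has $j$ *roots*, indexed modulo $j$, and $M$ *free nodes* $1,\dots,M$. It has two kinds of edges.

- Free nodes $i<i'$ are joined when $i'-i\le d$.
- When $\lfloor\mu i\rfloor>\lfloor\mu(i-1)\rfloor$, the free node $i$ is joined to the root with index $\lfloor\mu i\rfloor$. We call such an edge a *fastener*.

Evenly spread fasteners are used in [7], with two roots and the blow-up of a cycle, to obtain a fractional density. Property (c) below is what the overlapping model requires in addition.

**Proposition 3.** *If $r>r_0$ is close enough to $r_0$, then for every $M$:*

*(a) $H$ has at least $rM-r^2-1$ edges;*

*(b) any set $U$ of free nodes spans, together with the roots, at most $r|U|$ edges;*

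*(c) any non-empty set $B$ of edges whose node set $V(B)$ misses a root satisfies $|B|-1\le r_0(|V(B)|-2)$.*

### 1.3 Organisation and notation

The lower bounds are stated in Appendix A and the recovery guarantees in Appendix B. The lower bounds are proved in Appendices C and D. Appendices E to H contain the remaining proofs.

We write $z_{av}=\mathbf 1\{v\in C_a\}$ and $z_v=(z_{av})_a$. The symbols $\lesssim$ and $\asymp$ hide factors that do not depend on $n$. An event is *overwhelming* when it fails with probability $n^{-\omega(1)}$. To *thin* a graph is to keep each edge independently with a given probability.

## A Low-degree lower bound

### A.1 Setting

Fix a non-empty set $A\subset[n]$ and let $\tau_A=\mathbb EN_A=mp^{|A|}$. Define
$$x=\frac{N_A-\tau_A}{\sqrt{\tau_A(1-p^{|A|})}},\qquad \mathrm{Corr}^2_{\le D}=\sup_{\deg f\le D}\frac{\mathbb E[xf(Y)]^2}{\mathbb E[f(Y)^2]}.$$
The variable $x$ has mean $0$ and variance $1$. The best mean squared error of a polynomial of degree at most $D$ is $1-\mathrm{Corr}^2_{\le D}$, while the best constant has error $1$.

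### A.2 Statement of the lower bound

**Theorem 4.** *Let $D\ge1$, $m\ge2D$, $p\le1/2$ and $\tau_A\le1$. Set $L=|A|+hD$.*

*(i) We have $\mathrm{Corr}^2_{\le D}\le(4L)^{h+7}\,\Delta/k^\theta$.*

*(ii) If $s\le\sqrt n$, then $\mathrm{Corr}^2_{\le D}\le(4L)^{3h+11}/\tau$ for every $\lambda>0$. The same bound holds for polynomials of the exact counts $(N_e)_{|e|=h}$.*

**Remarks.**

- For fixed $|A|$, Theorem 1 follows by taking $D=n^c$ with $c$ small.
- When $\tau\le1$, we can take $|A|=h$. When $mp^2\le1$, we can take $A$ to be a pair of nodes.
- At $s=\sqrt n$, the limit $m=(n/s)^h$ equals the limit $n^{h/2}$ found in [17] for dense components.

## B Community recovery above the threshold

We begin with graphs. In Appendices B.1 and B.2, the number of communities is *at most* $m$, with $s=np\asymp n^\sigma$, $k=mp\asymp n^\kappa$ and $0\le\kappa<1-\sigma$. The parameters $m,p,\lambda$ are known, and $C>0$ is an arbitrary constant on which the algorithms may depend.

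### B.1 Recovery by motif search

**Proposition 5.** *Let $c>0$, and let $\lambda\le1$ satisfy $\lambda s\asymp n^\delta$ with $\delta>\sigma\kappa/(1-\sigma)$. We observe a graph whose edges are independent given the communities, with*
$$c\lambda\,\mathbf 1\{N_{uv}\ge1\}\le \mathbb P(uv\text{ is an edge}\mid z)\le\lambda N_{uv}.$$
*Then a polynomial-time algorithm outputs all the communities with probability $1-O(n^{-C})$.*

The choice $\lambda=c=1$ is always allowed, since $\kappa<1-\sigma$. The communities can thus be recovered from the random intersection graph $\{uv:N_{uv}\ge1\}$.

### B.2 Counting paths

In the *weighted graph model*, we observe conditionally independent counts
$$Y_{uv}\sim\mathrm{Poisson}\Big(\sum_a\lambda_az_{au}z_{av}\Big).$$
The rates $\lambda_a\in[\lambda/2,\lambda]$ are deterministic and unknown, and $\Delta=\lambda s\asymp n^\delta$.

**Proposition 6.** *In the weighted graph model with $\lambda\le1$ and $\delta>\kappa$, a polynomial-time algorithm outputs the graph $\{uv:N_{uv}\ge1\}$ with probability $1-O(n^{-C})$.*

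### B.3 From graphs to hypergraphs

**Theorem 7.** *Consider the model (1) with $\delta>\theta\kappa$. Assume either that $\sigma\le1/2$ and $\kappa<(h-1)(1-\sigma)$, or that $\sigma>1/2$ and $\kappa<1-\sigma$. For any $C>0$, a polynomial-time algorithm outputs $\{C_1,\dots,C_m\}$ with probability $1-O(n^{-C})$.*

*Proof.* **Step 1: The weighted graph model, with $\kappa<1-\sigma$ and $\delta>\theta\kappa$.** Since $\theta\kappa<\sigma$, we may thin the graph so that $\lambda\le1$ while keeping $\delta>\theta\kappa$.

If $\sigma\le1/2$, the graph $\{uv:Y_{uv}\ge1\}$ satisfies the assumptions of Proposition 5 with $c=1/4$. If $\sigma>1/2$, we apply Proposition 6, and then Proposition 5 with $\lambda=c=1$.

**Step 2: Reduction to Step 1.** Let $i=\lfloor\kappa/(1-\sigma)\rfloor$. We have $i\le h-2$, and $i=0$ when $\sigma>1/2$. Split $[n]$ into three nearly equal parts, and let $W$ be one of them. For $I\subset W$ with $|I|=i$, and for $u,v\notin W$, define
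$$Y^I_{uv}=\sum_{J\subset W\setminus I,\ |J|=h-i-2}Y_{I\cup J\cup\{u,v\}} .$$
Condition on the memberships of the nodes of $W$. On an overwhelming event, every set $C_a\cap W$ has size $(1+o(1))s/3$, and every $I$ lies in at most $2mp^i$ communities. The second claim uses $mp^i\gtrsim1/p$.

On this event, $Y^I$ follows the weighted graph model on $[n]\setminus W$. Its communities are the sets $C_a\setminus W$ such that $I\subset C_a$. Its rates are $\lambda\binom{|C_a\cap W|-i}{h-i-2}$, and they are all within a factor $1+o(1)$ of a known value. Its exponents are
$$\kappa'=\kappa-i(1-\sigma)\in[0,1-\sigma),\qquad\delta'=\delta-i\sigma .$$
We have $\delta'-\theta\kappa'=\delta-\theta\kappa>0$, because either $i=0$ or $\theta(1-\sigma)=\sigma$.

We apply Step 1 to every $I$, with $C+i$ in place of $C$. Each community contains some $I$, so we obtain all the sets $C_a\setminus W$. We do this for two of the three parts. On an overwhelming event, the traces of the communities on the third part are pairwise distinct. Matching the two lists through these traces gives the communities. ∎

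### B.4 Exhaustive search

**Proposition 8.** *Let $\sigma\le1/2$, $\kappa<(h-1)(1-\sigma)$ and $\delta>0$. There is an estimator that, with probability $1-o(1)$, outputs $m$ sets satisfying $\max_a|\widehat C_a\triangle C_a|=o(s)$ after relabeling.*

## C Dual families and preliminary results

### C.1 Generating series

A multi-hypergraph is a vector $\alpha=(\alpha_e)_{|e|=h}$ of non-negative integers. We write $|\alpha|=\sum_e\alpha_e$ and $\alpha!=\prod_e\alpha_e!$. We denote by $V(\alpha)$ the set of nodes that it covers.

We may write $Y=\sum_aY^a$, where the $Y^a_e$ are conditionally independent with law $\mathrm{Poisson}(\lambda\mathbf 1\{e\subset C_a\})$. The pairs $(C_a,Y^a)$ are i.i.d. With formal variables $\xi=(\xi_e)$, set
$$G_a=\prod_e(1+\xi_e)^{Y^a_e},\qquad G=\prod_aG_a=\sum_\alpha\xi^\alpha\prod_e\binom{Y_e}{\alpha_e}.$$
For a square-integrable random variable $U$, define the formal power series $\widehat U=\mathbb E[UG]/\mathbb E[G]$. We use two of its properties.

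**(P1)** If $\widehat U$ and $\widehat x$ agree up to degree $D$, then $\mathrm{Corr}^2_{\le D}\le\mathbb EU^2$. Indeed, the coefficients of $G$ up to degree $D$ span the polynomials $f(Y)$ of degree at most $D$. Hence $\mathbb E[xf]=\mathbb E[Uf]$ for these polynomials, and the Cauchy–Schwarz inequality applies.

**(P2)** If $g_i$ is a function of $(C_{a_i},Y^{a_i})$ and the $a_i$ are distinct, then $\widehat{\prod_ig_i}=\prod_i\widehat g_i$. This follows from independence.

For $S\subset[n]$, define
$$\Phi_S=\frac{\mathbb E[G_a\mid S\subset C_a]}{\mathbb E[G_a]}=\sum_\gamma\phi_S(\gamma)\,\xi^\gamma .$$
These coefficients play the role of the cumulants in [14]. The target satisfies
$$\widehat x=\sqrt{\frac{\tau_A}{1-p^{|A|}}}\;(\Phi_A-1), \tag{3}$$
and the prefactor is at most $\sqrt{2\tau_A}$.

**Lemma 9.** *We have $\phi_S(0)=1$, and $\phi_S(\gamma)$ depends on $S$ only through $S\cap V(\gamma)$. For $|\gamma|\le D$,*
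$$|\phi_S(\gamma)|\le(2D\lambda)^{|\gamma|}\,p^{|V(\gamma)\setminus S|}.$$
*If $\phi_S(\gamma)\ne0$, then $|V(\gamma)\setminus S|\le(h-1)|\gamma|$.*

*Proof.* Since $\mathbb E[G_a\mid C_a]=\exp(\lambda\sum_{e\subset C_a}\xi_e)$, we have
$$\mathbb E[G_a\mid S\subset C_a]=\sum_\gamma\frac{\lambda^{|\gamma|}}{\gamma!}\,p^{|V(\gamma)\setminus S|}\,\xi^\gamma .$$
Expand $1/\mathbb EG_a=\sum_{l\ge0}(1-\mathbb EG_a)^l$. Then $\phi_S(\gamma)$ is a signed sum over the decompositions $\gamma=\gamma_0+\dots+\gamma_l$ with $\gamma_1,\dots,\gamma_l\neq0$. There are at most $(|\gamma|+1)^{|\gamma|}\le(2D)^{|\gamma|}$ of them. Each term depends on $S$ only through $S\cap V(\gamma)$, and its absolute value is at most $\lambda^{|\gamma|}p^{|V(\gamma)\setminus S|}$. This proves all the claims but the last.

Suppose that a connected component $\gamma'$ of $\gamma$ does not meet $S$. Set to zero the variables outside the support of $\gamma$. By independence of the memberships, the variables of $\gamma'$ then enter the numerator and the denominator of $\Phi_S$ through the same factor. This factor cancels, so $\phi_S(\gamma)=0$.

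Otherwise, we can order the hyperedges of $\gamma$ so that each one meets $S$ or an earlier hyperedge. Each one then adds at most $h-1$ nodes outside $S$. ∎

### C.2 A triangular system

Write $v(\alpha)=|V(\alpha)\setminus A|$. In the next lemma, $\alpha$ and $\beta$ range over the multi-hypergraphs with between $1$ and $D$ hyperedges, and $\widehat x(\beta)$ is the coefficient of $\xi^\beta$ in $\widehat x$.

**Lemma 10.** *Let $(U_\alpha)$ be pairwise orthogonal random variables. Assume that, for some $R>0$ and some weights $w_\alpha>0$,*
$$\mathbb EU_\alpha^2\le \frac{R^{|\alpha|}}{w_\alpha},\qquad \widehat U_\alpha=\xi^\alpha+\sum_{|\beta|>|\alpha|}\Gamma(\alpha,\beta)\,\xi^\beta\quad\text{up to degree }D.$$
*Set $\rho_\alpha=(w_\alpha n^{-v(\alpha)})^{1/2}$. Assume that, for some $\varepsilon>0$, all $\beta$ and all $g\ge1$,*
$$|\widehat x(\beta)|\le\varepsilon^{|\beta|}\rho_\beta,\qquad\sum_{|\alpha|=|\beta|-g}\rho_\alpha|\Gamma(\alpha,\beta)|\le\varepsilon^g\rho_\beta . \tag{4}$$
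*Then $\mathrm{Corr}^2_{\le D}\le8\varepsilon^2RL^h$.*

*Proof.* Define recursively $c_\beta=\widehat x(\beta)-\sum_{|\alpha|<|\beta|}c_\alpha\Gamma(\alpha,\beta)$. Since $\widehat x$ has no constant term, $U=\sum_\beta c_\beta U_\beta$ satisfies the assumption of (P1). By (4) and induction on $b=|\beta|$,
$$|c_\beta|\le\varepsilon^b\Big(1+\sum_{g=1}^{b-1}2^{b-g}\Big)\rho_\beta\le(2\varepsilon)^b\rho_\beta .$$
By orthogonality, $\mathbb EU^2\le\sum_\beta(4\varepsilon^2R)^{|\beta|}n^{-v(\beta)}$.

To sum over the $\beta$ with $|\beta|=b$, list the $hb$ nodes of their hyperedges one at a time. An entry that is in $A$ or was already listed has at most $L-1$ possible values. A new entry has at most $n$ values and carries a factor $1/n$. Hence $\sum_{|\beta|=b}n^{-v(\beta)}\le L^{hb}$.

With $y=4\varepsilon^2RL^h$, we obtain $\mathrm{Corr}^2_{\le D}\le\sum_{b\ge1}y^b\le2y$ when $y\le1/2$. When $y>1/2$, the bound holds because $\mathrm{Corr}^2_{\le D}\le1$. ∎

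## D Proof of Theorem 4

### D.1 Proof of (i)

**Step 1: The dual family.** Let $P_l$ be the monic Charlier polynomials, defined by $\sum_lP_l(y)t^l/l!=e^{-\lambda t}(1+t)^y$. For $Z\sim\mathrm{Poisson}(\lambda)$, this generating function gives
$$\mathbb E[P_l(Z)P_{l'}(Z)]=\mathbf 1\{l=l'\}\,l!\,\lambda^l,\qquad\mathbb E[P_l(Z)(1+t)^Z]=(\lambda t)^le^{\lambda t}.$$
For a non-zero multi-hypergraph $B$, set
$$g^a_B=\frac{\mathbf 1\{V(B)\subset C_a\}}{p^{|V(B)|}\lambda^{|B|}}\prod_eP_{B_e}(Y^a_e).$$
Conditioning on $C_a$ shows that, for fixed $a$, these variables are centered and pairwise orthogonal, and that
$$\mathbb E(g^a_B)^2=\frac{B!}{p^{|V(B)|}\lambda^{|B|}},\qquad\widehat{g^a_B}=\xi^B\,\Phi_{V(B)} .$$

For each $\alpha$, fix a decomposition $\alpha=B_1+\dots+B_\ell$ into non-zero blocks that attains
$$w_\alpha=\max_{\ell,\,B_1+\dots+B_\ell=\alpha}\ \prod_{i=1}^\ell m\,\lambda^{|B_i|}p^{|V(B_i)|}.$$
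Let $U_\alpha$ be the average of $\prod_ig^{a_i}_{B_i}$ over all the tuples $(a_1,\dots,a_\ell)$ of distinct communities.

Two such products are orthogonal unless they attribute the same blocks to the same communities. The $U_\alpha$ are therefore pairwise orthogonal. There are at least $(m/2)^\ell$ tuples, and each is correlated with at most $\ell!$ tuples. Hence
$$\mathbb EU_\alpha^2\le\frac{2^\ell\,\ell!\prod_iB_i!}{w_\alpha}\le\frac{(2D)^{|\alpha|}}{w_\alpha},$$
where we used $\ell!\le D^\ell$ and $B_i!\le D^{|B_i|-1}$. We can take $R=2D$. By (P2), $\widehat U_\alpha=\xi^\alpha\prod_i\Phi_{V(B_i)}$.

**Step 2: Bounding $\Gamma$.** The coefficient $\Gamma(\alpha,\beta)$ vanishes unless $\beta=\alpha+\gamma$ for some multi-hypergraph $\gamma$. In that case,
$$\Gamma(\alpha,\beta)=\sum_{\gamma_1+\dots+\gamma_\ell=\gamma}\ \prod_i\phi_{V(B_i)}(\gamma_i).$$
Consider a non-zero term, and let $g=|\gamma|$ and $u=\sum_i|V(\gamma_i)\setminus V(B_i)|$. By Lemma 9, its absolute value is at most $(2D)^g\lambda^gp^u$, and $u\le(h-1)g$. We also have $v(\beta)-v(\alpha)\le u$.

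We compare $w_\beta$ with two decompositions of $\beta$. The first adds each hyperedge of $\gamma$ as a new block. The second replaces each $B_i$ by $B_i+\gamma_i$. They give
$$\frac{w_\beta}{w_\alpha}\ge\max\{(\lambda\tau)^g,\ \lambda^gp^u\}\ge(\lambda\tau)^{\theta g}(\lambda^gp^u)^{1-\theta}. \tag{5}$$
The definition of $\theta$ ensures that $sp^\theta\ge1$. Since $u\le(h-1)g$ and $\tau=kp^{h-1}$,
$$\frac{n^u(\lambda^gp^u)^2}{(\lambda\tau)^{\theta g}(\lambda^gp^u)^{1-\theta}}=\Big(\frac{\lambda}{\tau^\theta}\Big)^g(sp^\theta)^u\le\Big(\frac{\lambda\,(sp^\theta)^{h-1}}{\tau^\theta}\Big)^g=\Big(\frac\Delta{k^\theta}\Big)^g. \tag{6}$$
After multiplication by $\rho_\alpha/\rho_\beta$, the term is therefore at most $(2D)^g(\Delta/k^\theta)^{g/2}$ in absolute value.

Given $\beta$ and $g$, there are at most $D^g$ choices of $\gamma$, and at most $D^g$ terms for each of them. The second condition in (4) thus holds with $\varepsilon=3D^3(\Delta/k^\theta)^{1/2}$.

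**Step 3: Bounding $\widehat x$.** Let $g=|\beta|$ and $u=v(\beta)$, and assume that $\widehat x(\beta)\ne0$. By (3) and Lemma 9, we have $u\le(h-1)g$ and
$$|\widehat x(\beta)|\le\sqrt{2\tau_A}\,(2D)^g\lambda^gp^u.$$
Decompose $\beta$ into single hyperedges, or keep it as one block. Since $\tau_A\le1$, this gives $w_\beta\ge\tau_A\max\{(\lambda\tau)^g,\lambda^gp^u\}$. The second inequality in (5) and the bound (6) yield
$$|\widehat x(\beta)|/\rho_\beta\le\sqrt2\,(2D)^g(\Delta/k^\theta)^{g/2}\le\varepsilon^g .$$

**Conclusion.** Lemma 10 gives $\mathrm{Corr}^2_{\le D}\le144\,D^7L^h\Delta/k^\theta$, which implies (i). ∎

### D.2 Proof of (ii)

**Step 1: The dual family.** We now use only the randomness of the memberships. For an $h$-set $e$, let
$$g^a_e=\frac1\lambda\prod_{v\in e}\frac{z_{av}-p}{p(1-p)},\qquad\text{so that}\qquad\widehat{g^a_e}=\frac{1}{\lambda(1-p)^h}\sum_{S\subset e}(-1)^{h-|S|}\Phi_S .$$
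For fixed $a$, these variables are centered and pairwise orthogonal, and $\mathbb E(g^a_e)^2\le2^h/(\lambda^2p^h)$.

The coefficient $\phi_S(\gamma)$ depends only on $S\cap V(\gamma)$. Hence the coefficient of $\xi^\gamma$ in the alternating sum vanishes unless $e\subset V(\gamma)$. Moreover, $\phi_S(e)=\lambda(p^{h-|S|}-p^h)$ for $S\subset e$. It follows that
$$\widehat{g^a_e}=\xi_e+\sum_{|\gamma|\ge2,\ e\subset V(\gamma)}\psi_e(\gamma)\,\xi^\gamma,\qquad|\psi_e(\gamma)|\le4^h(2D)^{|\gamma|}\lambda^{|\gamma|-1}p^{|V(\gamma)\setminus e|},$$
where the bound holds for $|\gamma|\le D$ by Lemma 9.

For $\alpha=e_1+\dots+e_\ell$, listed in a fixed order, let $U_\alpha$ be the average of $\prod_ig^{a_i}_{e_i}$ over the tuples of distinct communities. As in D.1, the $U_\alpha$ are pairwise orthogonal. They satisfy the norm bound of Lemma 10 with $w_\alpha=(\lambda^2\tau)^{|\alpha|}$ and $R=2^{h+1}D$.

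**Step 2: Bounding $\Gamma$.** By (P2), $\widehat U_\alpha=\prod_i\widehat{g^{a_i}_{e_i}}$. Consider a term of this product that contributes to $\xi^\beta$, with $|\beta|=|\alpha|+g$. It selects $\xi_{e_i}$ in every factor outside a set $I$. For $i\in I$, it selects some $\xi^{\gamma_i}$ with $|\gamma_i|\ge2$. Then $1\le|I|\le g$ and $\sum_{i\in I}|\gamma_i|=g+|I|\le2g$.

Let $u=\sum_{i\in I}|V(\gamma_i)\setminus e_i|$, so that $u\ge v(\beta)-v(\alpha)$. The term has absolute value at most $(4^{h+1}D^2)^g\lambda^gp^u$. Since $p\sqrt n\le1$, its product with $\rho_\alpha/\rho_\beta$ is at most $(4^{h+1}D^2)^g\tau^{-g/2}$ in absolute value.

Given $\beta$ and $g$, both $\alpha$ and the term are determined by the following data:

- the size $|I|$, with at most $g\le2^g$ choices;
- the set $I\subset[D]$, with at most $D^g$ choices;
- the hyperedges $(e_i)_{i\in I}$, which lie in $V(\beta)$, with at most $L^{hg}$ choices;
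- the sequence $(\gamma_i)_{i\in I}$, which is a list of $g+|I|$ hyperedges of $\beta$ with cut points, with at most $(2D)^{2g}$ choices.

The second condition in (4) thus holds with $\varepsilon=2^{2h+5}D^5L^h\tau^{-1/2}$.

**Conclusion.** By (3), Lemma 9 and $p\sqrt n\le1$,
$$|\widehat x(\beta)|/\rho_\beta\le\sqrt2\,(2D)^{|\beta|}\tau^{-|\beta|/2}\le\varepsilon^{|\beta|}.$$
Lemma 10 gives $\mathrm{Corr}^2_{\le D}\le2^{5h+14}D^{11}L^{3h}/\tau$, which implies the stated bound.

Finally, both $x$ and the variable $U$ of Lemma 10 are functions of $z$, and $\mathbb E[G\mid z]=\exp(\lambda\sum_e\xi_eN_e)$. Hence $U-x$ is also orthogonal to all the polynomials of degree at most $D$ in $(N_e)$, and the same bound applies to them. ∎

## E Proof of Proposition 3

The motif has at least $dM-d^2$ edges between free nodes, and it has $\lfloor\mu M\rfloor$ fasteners. This proves (a).

Let $U$ be a set of $u\ge1$ free nodes that forms $c$ maximal intervals. Each node of $U$ has at most $d$ earlier neighbours in $U$. The first node has none, and the first node of any other interval has at most $d-1$. Hence the number $e(U)$ of edges inside $U$ satisfies
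$$e(U)\le d(u-1)-(c-1). \tag{7}$$
An interval of length $\ell$ carries at most $\lfloor\mu\ell\rfloor+1$ fasteners. So $U$ and the roots span at most $d(u-1)+1+\mu u\le ru$ edges. This proves (b).

For (c), take $\mu$ close enough to $\mu_0$ that
$$\mu\le\mu_0(1+1/j)\qquad\text{and}\qquad\lfloor\mu\ell\rfloor=\lfloor\mu_0\ell\rfloor\ \text{ for all integers }1\le\ell<j^2/\mu_0 .$$
This is possible because the floor function is right-continuous. Let $U$ be the set of free nodes of $V(B)$, with $u$ and $c$ as above.

**Case 1: $V(B)$ contains no root.** The first two nodes of $U$ span at most one edge. Hence $|B|\le1+d(u-2)\le1+r_0(|V(B)|-2)$.

**Case 2: $V(B)$ contains one root.** Two free nodes fastened to this root are at distance more than $(j-1)/\mu\ge1/\mu_0$. An interval of length $\ell$ therefore contains at most $1+\mu_0(\ell-1)$ of them. By (7),
$$|B|\le d(u-1)-(c-1)+c+\mu_0(u-c)\le1+r_0(u-1),$$
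and $u-1=|V(B)|-2$.

**Case 3: $V(B)$ contains at least two roots.** We claim that an interval of length $\ell$ carries at most $\mu_0\ell+1$ fasteners of $B$. For $\ell<j^2/\mu_0$, this follows from the choice of $\mu$.

For larger $\ell$, let $f\le\mu\ell+1$ be the number of fasteners of $H$ in the interval. They visit the roots cyclically, so at least $f/j-1$ of them go to a root that $B$ misses. The number of the others is at most
$$(1-1/j)\mu\ell+2\le(1-1/j^2)\mu_0\ell+2\le\mu_0\ell+1 .$$
This proves the claim. By (7),
$$|B|\le d(u-1)+1+\mu_0u\le1+r_0u\le1+r_0(|V(B)|-2).\qquad∎$$

## F Motif search: proof of Proposition 5

Write $\lambda\asymp n^{-b}$ and $\tau=mp^2\asymp n^{-t}$, where $b=\sigma-\delta\ge0$ and $t=1-\sigma-\kappa\in(0,1-\sigma]$. The assumption on $\delta$ reads $(1-\sigma)/t<\sigma/b$, with the convention $\sigma/0=\infty$. We choose, in this order:

- an integer $j\ge3$ such that $m^2p^{j-1}\lesssim n^{-C}$;
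- a non-integer $r_0$ strictly between $(1-\sigma)/t$ and $\sigma/b$, so that $r_0>1$ and $\tau\le p^{1/r_0}$ for large $n$;
- a number $r\in(r_0,\sigma/b)$ for which Proposition 3 holds;
- a large constant $M$.

Define $\lambda'$ by $s\lambda'^{\,r}=n^{1/M}$. Since $br<\sigma$, we have $\lambda'\le\lambda$ when $M$ and $n$ are large. We thin the graph with probability $\lambda'/\lambda$, so that the assumption on the edges holds with $\lambda'$ in place of $\lambda$.

A $j$-set $A$ is *accepted* if the thinned graph contains a copy of $H$ whose roots are the elements of $A$ in increasing order. All the $j$-sets can be tested in time $O(n^{j+M})$. We write $E$ for the edge set of $H$.

**Step 1: Sets with $N_A=0$ are rejected.** Given $z$, a fixed embedding of $H$ is present with probability at most $\lambda'^{|E|}\prod_eN_e$, where $e$ runs over the embedded edges. Expand this product as a sum over the attributions of the edges to communities. Group the attributions by the partition of $E$ that they induce.

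On the event $N_A=0$, only the partitions in which every block misses a root can contribute. Such a partition has expected contribution at most $\prod_Bmp^{|V(B)|}$. By Proposition 3(c), each factor satisfies
$$mp^{|V(B)|}=\tau p^{|V(B)|-2}\le p^{1/r_0}\,p^{(|B|-1)/r_0}=p^{|B|/r_0}.$$
We have $n^M\lambda'^{\,rM}=np^{-M}$ and $1/n\le\lambda'p^{1/r_0}\le1$. With Proposition 3(a), this gives
$$\mathbb P(N_A=0\text{ and }A\text{ is accepted})\lesssim n^M(\lambda'p^{1/r_0})^{|E|}\le n^{r^2+2}\,p^{(r/r_0-1)M}.$$
For $M$ large, the right-hand side is $O(n^{-j-C})$. We conclude by a union bound over $A$.

**Step 2: Sets with $N_A\ge1$ are accepted.** This is a classical extension argument [16]. Condition on $z$, in the overwhelming event that every community has at least $s/2$ nodes. Let $A\subset C_a$, and choose a subset of $C_a$ of size $\lceil s/2\rceil$ that contains $A$. The thinned graph on this subset stochastically dominates an Erdős–Rényi graph with edge probability $c\lambda'$. Let $X$ be the number of embeddings of $H$ rooted at $A$ in the latter graph.

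Janson's inequality [12, Theorem 2.18] states that $\mathbb P(X=0)\le\exp(-(\mathbb EX)^2/\Sigma)$. Here $\Sigma$ sums the probability that two embeddings are both present, over the ordered pairs of embeddings that share an edge, equal pairs included.

No edge of $H$ joins two roots, so such a pair shares $u\ge1$ free nodes. By Proposition 3(b), it shares at most $ru$ edges. Therefore
$$\frac{\Sigma}{(\mathbb EX)^2}\lesssim\sum_{u=1}^M(s\lambda'^{\,r})^{-u}\lesssim n^{-1/M}.$$
On an overwhelming event, every $A$ with $N_A\ge1$ is thus accepted.

**Step 3: Reading off the communities.** Assume that the accepted sets are exactly those with $N_A\ge1$. For a $(j-1)$-set $A'$, let $S(A')$ be the union of the accepted sets that contain $A'$. Since all the communities have at least $j$ nodes, $S(A')$ is the union of the communities that contain $A'$.

Except with probability $m^2p^{j-1}=O(n^{-C})$, the first $j-1$ nodes of each community lie together in no other community. Each community is then of the form $S(A')$, and no community is contained in another one. The communities are therefore exactly the minimal non-empty sets $S(A')$ for inclusion. ∎

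## G Counting paths: proof of Proposition 6

Path counts are a standard way to reach the KS threshold, see [11]. Here we take differences of nodes, in order to remove the effect of the fluctuating number of memberships.

Fix two nodes, say $1$ and $2$. Condition on $z_1$ and $z_2$, in the overwhelming event that both have at most $\bar k=k\log^2n$ non-zero entries. Set $\omega=k/\Delta\ll1$, and choose a constant $\ell\ge1$ such that $\omega^{\ell-1}\le\lambda$. Let $\Lambda=\mathrm{diag}(\lambda_a/\lambda)$.

**Step 1: The statistic.** From the other nodes, form layers $V_1,\dots,V_\ell$, each made of $n'\asymp n$ pairs $v=(v^+,v^-)$, all the pairs being disjoint. Let $V_0=\{1\}$. Set
$$\zeta_v=z_{v^+}-z_{v^-},\qquad\chi_v=z_{v^+}+z_{v^-},\qquad W_{uv}=Y_{u^+v^+}-Y_{u^+v^-}-Y_{u^-v^+}+Y_{u^-v^-}.$$
The nodes $1$ and $2$ are treated as pairs whose negative member is absent. Given $z$, the variable $W_{uv}$ has mean $\lambda\langle\zeta_u,\Lambda\zeta_v\rangle$ and variance at most $\lambda\langle\chi_u,\chi_v\rangle$.

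Let $s'=2p(1-p)n'\asymp s$. Starting from $y_1=1$, define
$$y_v=\frac1{\lambda s'}\sum_{u\in V_{i-1}}y_uW_{uv}\quad(v\in V_i),\qquad T=\frac1\lambda\sum_{u\in V_\ell}y_uW_{u2}.$$

**Step 2: Moment recursions.** Write $\circ$ for the entrywise product, and define the vectors
$$w_i=\sum_{v\in V_i}y_v\zeta_v,\qquad\nu_i=\frac1\lambda\sum_{v\in V_i}y_v^2\chi_v,\qquad g_i=\mathbb E[w_i\circ w_i+\nu_i].$$
Let $\mathcal F_i$ be generated by the memberships and the edges of the layers up to $V_i$. Given $\mathcal F_{i-1}$, the triples $(y_v,\zeta_v,\chi_v)$ for $v\in V_i$ are i.i.d. If we also condition on $z_{v^+}$ and $z_{v^-}$, then $y_v$ has mean $\langle\Lambda w_{i-1},\zeta_v\rangle/s'$ and variance at most $\langle\nu_{i-1},\chi_v\rangle/s'^2$.

Since $\mathbb E[\zeta_v\zeta_v^\top]=2p(1-p)I$, we obtain $\mathbb E[w_i\mid\mathcal F_{i-1}]=\Lambda w_{i-1}$. Similarly, given $\mathcal F_\ell$, the variable $T$ has mean $\langle w_\ell,\Lambda z_2\rangle$ and variance at most $\langle\nu_\ell,z_2\rangle$. In particular,
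$$\mathbb ET=\langle z_1,\Lambda^{\ell+1}z_2\rangle\in[2^{-\ell-1}N_{12},\,N_{12}]. \tag{8}$$

For a non-negative vector $g$, set $Kg=g+p|g|_1\mathbf 1$. The coordinates of $(\zeta_v,\chi_v)$ are independent, bounded by $2$, and non-zero with probability at most $2p$. Each coordinate of $\zeta_v$ is symmetric given $\chi_v$. Expanding the products, we get, for fixed vectors $w,f$ and $\nu\ge0$,
$$\mathbb E\big[(\langle w,\zeta_v\rangle^2+\langle\nu,\chi_v\rangle)\,\langle f,\zeta_v\rangle^2\big]\lesssim p\,\langle K(w\circ w+\nu),f\circ f\rangle,$$
$$\mathbb E\big[(\langle w,\zeta_v\rangle^2+\langle\nu,\chi_v\rangle)\,\chi_v\big]\lesssim p\,K(w\circ w+\nu).$$
Inequalities between vectors are entrywise. Since $n'p/s'^2\asymp1/s$, summing over $v\in V_i$ gives
$$\mathbb E\langle w_i-\Lambda w_{i-1},f\rangle^2\lesssim\frac1s\langle Kg_{i-1},f\circ f\rangle,\qquad\mathbb E\nu_i\lesssim\frac1\Delta Kg_{i-1}.$$
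Now $w_i=\Lambda^iz_1+\sum_{l=1}^i\Lambda^{i-l}(w_l-\Lambda w_{l-1})$, and the summands are martingale differences. Hence
$$g_i\lesssim z_1+\frac1s\sum_{l<i}Kg_l+\frac1\Delta Kg_{i-1},\qquad\mathrm{Var}(T)\lesssim\frac1s\sum_{l<\ell}\langle Kg_l,z_2\rangle+\frac1\Delta\langle Kg_{\ell-1},z_2\rangle. \tag{9}$$

**Step 3: Solving the recursion.** For $g\ge0$, let $\|g\|=\langle g,z_2\rangle+p\bar k|g|_1$. Then $\langle Kg,z_2\rangle\le\|g\|$ and $\|Kg\|\le(2+k)\|g\|$.

Set $\beta=\|z_1\|\le N_{12}+p\bar k^2$. We have $\|g_0\|\le2\beta/\lambda$. Since $k/s=\lambda\omega$, the first bound in (9) gives
$$\|g_i\|\lesssim\beta+\lambda\omega\sum_{l<i}\|g_l\|+\omega\|g_{i-1}\|.$$
By induction, $\|g_i\|\lesssim\beta(1+\omega^i/\lambda)$ for all $i\le\ell$. By the second bound in (9) and the choice of $\ell$,
$$\mathrm{Var}(T)\lesssim\frac\beta\Delta\le\frac{N_{12}}\Delta+pk\,\omega\log^4n\lesssim n^{-c}(1+N_{12}),$$
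where $c>0$ depends only on $\sigma,\kappa,\delta$.

**Step 4: Majority vote.** By (8) and Chebyshev's inequality, the test $T>2^{-\ell-2}$ decides whether $N_{12}\ge1$ with error probability $O(n^{-c})$. We run it on a constant odd number $Q$ of disjoint sets of nodes, each of size $\asymp n$. The $Q$ tests are independent given $z_1$ and $z_2$, so their majority errs with probability $O(n^{-cQ/2})$. We choose $Q\ge2(C+2)/c$ and take a union bound over the pairs of nodes. ∎

## H Proof of Proposition 8

To lighten the notation, we take $s$ to be an integer. For an $s$-set $S$, write
$$n_a=|S\cap C_a|,\qquad x_S=\max_an_a/s,\qquad Y(S)=\sum_{e\subset S}Y_e.$$
We show that, with probability $1-o(1)$ and uniformly in $S$,
$$x_S^h-o(1)\le\frac{h!\,Y(S)}{\lambda s^h}\le x_S^{h-1}+o(1). \tag{10}$$
Since $np^2\le1$, on an overwhelming event all the communities have size $(1+o(1))s$ and any two of them share at most $\log^2n$ nodes.

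For fixed $S$, the $n_a$ are i.i.d. binomial variables with mean $sp\le1$. In particular, $\mathbb P(n_a=l)\le1/l!$. Let $\epsilon=\sigma/4$, and call $a$ *heavy* if $n_a\ge n^\epsilon$ and *light* otherwise.

**Light communities.** The variables $\binom{n_a}h\mathbf 1\{n_a<n^\epsilon\}$ are independent and bounded by $n^{\epsilon h}$. Their sum has mean at most $\tau s^h$. By Chernoff's bound and a union bound over at most $n^s$ sets, this sum is uniformly $O(\tau s^h+n^{\epsilon h}s\log n)=o(s^h)$.

**Heavy communities.** For large $n$,
$$\mathbb E\,n^{(\epsilon/2)\,n_a\mathbf 1\{n_a\ge n^\epsilon\}}\le1+\sum_{l\ge n^\epsilon}(e\,n^{-\epsilon/2})^l\le1+1/m .$$
By Markov's inequality and a union bound, $\sum_{a\text{ heavy}}n_a\le4s/\epsilon$ for all $S$, except with probability $e\,n^{-s}$.

The heavy communities with $n_a\le s/\log n$ thus contribute $o(s^h)$ to $\sum_a\binom{n_a}h$. There are $O(\log n)$ other heavy communities. Their pairwise intersections have size at most $\log^2n$, so their $n_a$ sum to at most $(1+o(1))s$. They contribute at most $(x_S^{h-1}+o(1))s^h/h!$.

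**Conclusion.** We have proved the upper bound in (10) for $\mathbb E[Y(S)\mid z]=\lambda\sum_a\binom{n_a}h$. The lower bound follows by keeping the largest term. Given $z$, the variable $Y(S)$ is Poisson with mean $O(\Delta s)$. Its deviations are uniformly $O(s\sqrt{\Delta\log n})=o(\lambda s^h)$, which proves (10).

Keep the $s$-sets for which the ratio in (10) is at least $1-\eta_n$, where $\eta_n\to0$ slowly enough. Each kept set differs from some community by $o(s)$ nodes, and each community is approximated in this way by a kept set. A maximal family of kept sets with pairwise intersections smaller than $s/2$ therefore contains exactly one approximation of each community. ∎
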